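\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Global Optimality\\ in Distributed Low-rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what distributed gradient descent with local variables (DGD+LOCAL) computes when it is run with the standard stepsizes $a/\sqrt{k}$ on a data matrix whose rank may exceed the factorization rank $r$. For every data matrix with a gap after its $r$th singular value, and every connected network, we find an explicit threshold $a_c$. If $a<a_c$ and the schedule is started late enough, all nodes converge to the best rank-$r$ approximation from almost every initial point. If $a>a_c$, this happens from no initial point. The explanation is that the stepsize schedule acts as a nuclear norm penalty, of weight $1/(2a)$, on the disagreement between the nodes. For data close to rank $r$, and for a range of $a$ that extends beyond $a_c$, we prove convergence to the unique global minimizer of this penalized problem. That minimizer solves the original problem exactly when $a\le a_c$. None of the main results assumes bounded iterates.
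\end{abstract}

\section{Introduction}

Many low-rank problems can be solved by local search over two thin factors, even though the factored objective is nonconvex. The basic example is low-rank approximation, where one minimizes $\frac12\nF{UV^\T-Y}^2$ over matrices $U,V$ with $r$ columns. When the columns of $Y=[Y_1\ \cdots\ Y_J]$ are stored at $J$ nodes of a network, the objective becomes
\begin{equation}\label{eq:central}
\frac12\sum_{j=1}^J\nF{UV_j^\T-Y_j}^2 .
\end{equation}
One factor is shared and the other is private. The same structure appears when a common representation is trained together with personal output layers~\cite{collins,deprl}.

Zhu, Li, Yang, Tang, and Wakin~\cite{zhu} proposed to solve~\eqref{eq:central} by DGD+LOCAL, an extension of distributed gradient descent (DGD)~\cite{nedic}. Node $j$ takes gradient steps in its block $V_j$ and in a copy $U^j$ of the shared factor, and only the copies are averaged with neighbors. For $\rank(Y)\le r$ and a constant stepsize, they proved convergence to an exactly consensual global minimizer, conditioned on the iterates remaining in a ball. Their landscape analysis was extended in~\cite{li} to other losses whose unconstrained minimizer has rank at most $r$.

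These results leave open the approximation problem itself, in which $\rank(Y)>r$ and the goal is the truncated singular value decomposition $Y_r$. Every local gradient vanishes at a fixed point of the algorithm, by~\cite[Proposition~3]{zhu}, and with noisy data the local gradients at $Y_r$ typically do not vanish. The usual remedy is a diminishing stepsize, and the standard choice is $\mu_k=a/\sqrt k$. DGD is gradient descent on an objective with a quadratic consensus penalty of weight $1/(2\mu_k)$~\cite{yuan}. This weight tends to infinity, so one expects to recover $Y_r$ whatever the value of $a$.

We show that this expectation is wrong, and we identify the problem that the algorithm solves. Let $Z$ be the block matrix with blocks $Z_{ij}=U^iV_j^\T$, and let $L$ be the Laplacian of the mixing weights. The relevant problem is
\begin{equation}\label{eq:nuclear}
\underset{\rank(Z)\le r}{\text{minimize}}\quad h(Z)=\frac12\sum_{j=1}^J\nF{Z_{jj}-Y_j}^2+\frac1{2a}\,\|L^{1/2}Z\|_* .
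\end{equation}
The algorithm offsets the growing quadratic penalty by shrinking the shared factor and inflating the private one. What remains is a nuclear norm penalty of \emph{finite} weight. Such a penalty enforces consensus only if its weight dominates a Lagrange multiplier, and this gives a threshold $a_c$.

Theorem~\ref{thm:threshold} proves that this threshold governs the algorithm for every $Y$ with $\sigma_r(Y)>\sigma_{r+1}(Y)$. It also gives the exact exponent at which the disagreement decays, which varies continuously with $a$ and vanishes at $a_c$. Theorem~\ref{thm:limit} proves, for data close to rank $r$, that the algorithm finds the global minimizer of~\eqref{eq:nuclear} below, at, and in a range above the threshold. Above the threshold the differences $U^i-U^j$ still tend to zero and the local estimates $U^jV_j^\T$ still converge, but their limits are not the blocks of $Y_r$.

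To our knowledge these are the first global optimality guarantees for DGD+LOCAL with $\rank(Y)>r$. The threshold has no counterpart in the standard theory of DGD. For coercive objectives with Lipschitz gradients that remain bounded along the iterates, all limit points are stationary for the original problem, for every $a$~\cite{zeng}. Decentralized methods are known to diverge on some problems without a global Lipschitz constant~\cite{hong}. The failure found here is of another kind: it persists for arbitrarily small initial stepsizes and can leave the estimates convergent. Methods that keep the shared factor orthonormal, such as~\cite{chen}, remove the scaling freedom responsible for it.

Our arguments use several known ideas. These include the conservation of $V^\T V-U^\T U$ under gradient flow~\cite{du}, the factored form of the nuclear norm~\cite{srebro}, and {\L}ojasiewicz-type convergence proofs~\cite{kurdyka,attouch}. We also use the principle that a violated dual constraint forces a factor to grow~\cite{chizat}. Slow drift over $\mu^{-2}$ steps has been studied for stochastic and local gradient methods~\cite{lwa,gu}. Implicit nuclear norm regularization has been studied as an effect of small initialization~\cite{gunasekar}. In~\eqref{eq:nuclear} it comes from the stepsize schedule and does not depend on the initialization.

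Section~\ref{sec:general} develops the algorithmic and geometric tools. Section~\ref{sec:main} combines them to prove the two main theorems.

\section{General Analysis under Diminishing Stepsizes}\label{sec:general}

Fix $Y\in\R^{n\times m}$, a partition of its columns among $J\ge2$ nodes, and $1\le r<\min(n,m)$. We assume throughout that $\sigma_r(Y)>\sigma_{r+1}(Y)$. The mixing matrix $W\in\R^{J\times J}$ is symmetric, satisfies $W\one=\one$, and has its other $J-1$ eigenvalues in $(-1,1)$. This covers symmetric stochastic weights with positive diagonal on any connected network. Put
\[
L=(I-W)\otimes I_n,\qquad \omega=2-\|L\|\in(0,2).
\]
Here $\|\cdot\|$ is the spectral norm. We write $\dagger$ for the pseudoinverse and $L^{\dagger/2}=(L^\dagger)^{1/2}$.

From now on $U\in\R^{nJ\times r}$ is the stack of the copies $U^j$, and $V\in\R^{m\times r}$ is the stack of the blocks $V_j$, so that $Z=UV^\T$. Let $\cD$ set the off-diagonal blocks of an $nJ\times m$ matrix to zero, and define
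\[
R(Z)=\cD(Z-\one\otimes Y),\qquad f(Z)=\tfrac12\nF{R(Z)}^2 .
\]
With $Z_k=U_kV_k^\T$ and $R_k=R(Z_k)$, DGD+LOCAL is the iteration
\begin{equation}\label{eq:alg}
U_{k+1}=(I-L)U_k-\mu_kR_kV_k,\qquad V_{k+1}=V_k-\mu_kR_k^\T U_k,\qquad \mu_k=\frac a{\sqrt k},\quad k\ge k_0 .
\end{equation}
The initial point is $(U_{k_0},V_{k_0})$, so $k_0$ sets the size of the first step. We write $\Delta U_k=U_{k+1}-U_k$, and likewise for other sequences.

The target is $Z^\star=\one\otimes Y_r$, and we put $f^\star=f(Z^\star)$. The statement $Z_k\to Z^\star$ says that $U_k^iV_k^\T\to Y_r$ for every node $i$. It expresses both consensus and global optimality, without reference to the scaling of the factors. Since $\cD$ and $L$ have no common null vector,
\begin{equation}\label{eq:norm}
\nF{Z}\le C_W\big(\nF{\cD Z}+\nF{L^{1/2}Z}\big)\quad\text{for all }Z .
\end{equation}
Constants with subscript $W$ depend only on $W$. Other constants $c,C>0$ may depend on $Y$, $W$, $a$, and the trajectory unless we say otherwise.

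For $Z$ of rank $r$, let $\Pi(Z)$ be the orthogonal projector onto its row space, and let
\[
T(Z)=-L^{\dagger/2}R(Z)\Pi(Z).
\]
The threshold is defined by
\begin{equation}\label{eq:ac}
\gamma=\|T(Z^\star)\|^2,\qquad a_c=\frac1{2\sqrt\gamma}\in(0,\infty].
\end{equation}
More explicitly, let $V^\star$ hold the top $r$ right singular vectors of $Y$, and let $H$ be the stack of the local gradients $H_j=(Y_r-Y)_jV_j^\star$. Then $\sum_jH_j=0$ and $\gamma=\lambda_{\max}(H^\T L^\dagger H)$.

\subsection{Relation to Regularized Gradient Descent}

Set $\lambda=1/(2a)$, so that $a<a_c$ is equivalent to $\sqrt\gamma<\lambda$. Rescale the iterates as
\[
A_k=U_k/\sqrt{\mu_k},\qquad B_k=\sqrt{\mu_k}\,V_k ,
\]
which leaves $Z_k=A_kB_k^\T$ unchanged, and define
\[
g(A,B)=f(AB^\T)+\tfrac12\nF{L^{1/2}A}^2+\tfrac{\lambda^2}2\nF B^2 .
\]
Its gradients are $\nabla_Ag=RB+LA$ and $\nabla_Bg=R^\T A+\lambda^2B$. In these variables~\eqref{eq:alg} reads
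\begin{equation}\label{eq:rescaled}
A_{k+1}=\tau_k(A_k-\nabla_Ag),\qquad B_{k+1}=\tau_k^{-1}(B_k-\mu_k^2R_k^\T A_k),
\end{equation}
where $\tau_k=(1+1/k)^{1/4}=1+\lambda^2\mu_k^2+O(\mu_k^4)$. Up to small errors, this is gradient descent on the fixed function $g$, with stepsize $1$ in $A$ and $\mu_k^2$ in $B$. The decay of the stepsize has turned into weight decay on $B$.

The function $g$ is a factored form of the objective $h(Z)=f(Z)+\lambda\|L^{1/2}Z\|_*$ in~\eqref{eq:nuclear}. Indeed $g(A,B)\ge h(AB^\T)$, because $\|L^{1/2}AB^\T\|_*\le\nF{L^{1/2}A}\nF B$. Conversely, define
\[
\Omega(Z)=\lambda^{-1}(Z^\T LZ)^{1/2}.
\]
If $\rank(Z)\le r$, write $\Omega(Z)=O\Sigma O^\T$, where $\Sigma$ is diagonal and the span of the $r$ orthonormal columns of $O$ contains the row space of $Z$. Then $A=ZO(\Sigma+tI)^{-1/2}$ and $B=O(\Sigma+tI)^{1/2}$ satisfy
\begin{equation}\label{eq:attain}
AB^\T=Z,\qquad BB^\T\to\Omega(Z),\qquad g(A,B)\to h(Z)\qquad\text{as }t\downarrow0 .
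\end{equation}

With gradients evaluated at $(A_k,B_k)$, put
\[
g_k=g(A_k,B_k),\qquad e_k=\nF{\nabla_Ag}^2+\mu_k^2\nF{\nabla_Bg}^2,\qquad u_k=1+\nF{U_k}^2 .
\]
Since $\Delta U_k=-\sqrt{\mu_k}\,\nabla_Ag$, we have $\nF{\Delta U_k}^2\le\mu_ke_k$.

\begin{prop}\label{prop:descent}
Given $\bar g>0$ and $b<\omega$, there are $c,C>0$, independent of $k$ and of the trajectory, such that if $g_k\le\bar g$, $\|B_k\|^2\le b$, and $\mu_ku_k\le c$, then
\[
g_{k+1}\le g_k-c\,e_k+C\mu_k^3u_k .
\]
\end{prop}

The proof is in Appendix~\ref{app:descent}. To control $u_k$ we use a dynamic version of the symmetry identity behind~\cite[Proposition~3]{zhu}.

\begin{lem}\label{lem:balance}
Let $D_k=V_k^\T V_k-U_k^\T U_k$. At every step,
\begin{align}
V^\T\Delta V-\Delta U^\T U&=U^\T LU,\label{eq:noether}\\
\Delta D&=2U^\T LU+\Delta V^\T\Delta V-\Delta U^\T\Delta U.\label{eq:D}
\end{align}
Moreover, if $D\succeq-cI$, then $\nF U$ is bounded in terms of $c$, $r$, and $\nF Z$.
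\end{lem}

\begin{proof}
Substituting~\eqref{eq:alg} gives~\eqref{eq:noether}, and adding its transpose gives~\eqref{eq:D}. The last claim follows from $\nF U^4/r\le\nF{U^\T U}^2=\nF Z^2-\ip{U^\T U}{D}\le\nF Z^2+c\nF U^2$.
\end{proof}

\subsection{Algorithmic Analysis}

We first describe a class of trajectories on which $V_k$ may grow as fast as $k^{1/4}$. In Section~\ref{sec:main}, membership in this class is always proved and never assumed.

\begin{defi}
A trajectory of~\eqref{eq:alg} is \emph{regular} if $U_k$ and $g_k$ are bounded, $\liminf\sigma_r(Z_k)>0$, and $\limsup\|B_k\|^2<\omega$.
\end{defi}

On a regular trajectory, $Z_k$ is bounded by~\eqref{eq:norm}. For large $k$ the matrix $V_k$ has rank $r$ and $V_k^\dagger$ is bounded, because $\sigma_r(Z_k)\le\|U_k\|\sigma_r(V_k)$. Since $\sum\mu_k^3<\infty$, Proposition~\ref{prop:descent} shows that $g_k$ has a limit $g_\infty$ and that $\sum e_k<\infty$.

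Regularity follows from a condition on the landscape. We say that $(\rho,\zeta)$ is a \emph{trap} if $0<\rho<\sigma_r(Y)/2$, $\zeta>0$, and every factorization $Z=AB^\T$ with $g(A,B)\le f^\star+\zeta$ and $\nF{Z-Z^\star}\le2\rho$ satisfies
\begin{equation}\label{eq:trap}
\|B\|^2\le\omega/2\qquad\text{and}\qquad\nF{Z-Z^\star}+\nF{R(Z)}\|B\|^2\le\rho .
\end{equation}

\begin{prop}\label{prop:entry}
Suppose $(\rho,\zeta)$ is a trap. For almost every initial point there is $\bar k$ such that, for all $k_0\ge\bar k$, the trajectory is regular and satisfies~\eqref{eq:trap} for all large $k$.
\end{prop}

The proof is in Appendix~\ref{app:entry}. We turn next to limit points.

\begin{defi}
A matrix $Z$ of rank $r$ is \emph{quasi-stationary} if, with $R,\Pi,T,\Omega$ evaluated at $Z$ and $M=R+L^{1/2}T$,
\begin{equation}\label{eq:quasi}
L^{1/2}Z=T\Omega,\qquad T^\T T\Omega=\lambda^2\Omega,\qquad M\Pi=0,\qquad M^\T Z=0 .
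\end{equation}
\end{defi}

\begin{prop}\label{prop:limits}
On a regular trajectory, $B_k$ converges to some $B_\infty$. There is a set of indices of density one along which every limit point $Z$ of $Z_k$ is quasi-stationary, with $\Omega(Z)=B_\infty B_\infty^\T$ and $h(Z)=g_\infty$.
\end{prop}

The proof is in Appendix~\ref{app:limits}. If a quasi-stationary point also satisfies $\|T\|\le\lambda$, then $T/\lambda$ is a subgradient of the nuclear norm at $L^{1/2}Z$, and~\eqref{eq:quasi} is a first-order optimality condition for~\eqref{eq:nuclear}. Descent alone does not give this inequality. For instance, $Z^\star$ is quasi-stationary for every $a$, because $\Omega(Z^\star)=0$, $\sum_jH_j=0$, and $(Y_r-Y)^\T Y_r=0$. The next theorem obtains the inequality from the exact growth rate of the private factor.

\begin{thm}\label{thm:growth}
There is $c_W>0$ with the following property. Consider a regular trajectory for which either
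\begin{itemize}
\item[(I)] $Z_k\to Z^\star$ and $B_k\to0$, or
\item[(II)] $\limsup\|B_k\|^2\le\omega/2$ and $\limsup\|R_k\|\le c_W\liminf\sigma_r(Z_k)$.
\end{itemize}
Then $Z_k-Z_{k'}\to0$ whenever $k\to\infty$ and $k'/k\to1$. Suppose in addition that $Z_k\to Z_\infty$, and let $\gamma_\infty=\|T(Z_\infty)\|^2$. Then $\gamma_\infty\le\lambda^2$, and if $\gamma_\infty>0$,
\[
\|V_k\|=k^{\gamma_\infty a^2+o(1)},\qquad\|L^{1/2}Z_k\|=k^{2\gamma_\infty a^2-1/2+o(1)} .
\]
\end{thm}

The proof is in Appendix~\ref{app:growth}. Its main difficulty is that the singular values of $V_k$ can grow at different rates, so the iteration has several widely separated time scales.

\subsection{Geometric Analysis}

Below the threshold, the penalty in~\eqref{eq:nuclear} is exact near $Z^\star$.

\begin{prop}\label{prop:sub}
Suppose $a<a_c$. There is a trap $(\rho,\zeta)$ such that $Z^\star$ is the only quasi-stationary point with $\nF{Z-Z^\star}\le2\rho$, and every $Z=AB^\T$ in this ball satisfies
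\begin{equation}\label{eq:sharp}
g(A,B)-f^\star\ge c\big(\nF{Z-Z^\star}^2+\nF B^2\big).
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:sub}. For data close to rank $r$ we can also describe the landscape above the threshold.

\begin{prop}\label{prop:geom}
Let $Y_0$ have rank $r$, and suppose each of its $J$ column blocks has rank $r$. There are $\eta_0,\varepsilon_0>0$, depending only on $Y_0$, the partition, and $W$, such that the following holds. Suppose $\nF{Y-Y_0}\le\eta_0$ and
\begin{equation}\label{eq:range}
4\gamma a^2\le1+\varepsilon_0\qquad\text{or}\qquad16a^2\nF{Y-Y_r}^2\le\omega .
\end{equation}
\begin{enumerate}
\item There is a trap $(\rho,\zeta)$ such that $\nF{Z-Z^\star}\le\rho$ implies $\sigma_r(Z)\ge\sigma_r(Y_0)/2$ and $\|R(Z)\|\le c_W\sigma_r(Y_0)/2$.
\item Let $\mathcal Q$ be the set of quasi-stationary points with $\nF{Z-Z^\star}\le\rho$ and $\|\Omega(Z)\|\le1$. Two points of $\mathcal Q$ with the same $\Omega$ are equal.
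\item Any $Z\in\mathcal Q$ with $\|T(Z)\|\le\lambda$ is the unique global minimizer of~\eqref{eq:nuclear}.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:geom}.

\section{Analysis of Distributed Matrix Approximation}\label{sec:main}

\subsection{The Threshold for Global Optimality}

Our first main result places no restriction on the data beyond the singular value gap.

\begin{thm}\label{thm:threshold}
Suppose $\sigma_r(Y)>\sigma_{r+1}(Y)$, and let $a_c$ be given by~\eqref{eq:ac}.
\begin{enumerate}
\item Let $a<a_c$. For almost every initial point there is $\bar k$ such that, for all $k_0\ge\bar k$, the iteration~\eqref{eq:alg} satisfies $U_k^iV_k^\T\to Y_r$ for every node $i$. If $a_c<\infty$, then also
\[
\|V_k\|=k^{\frac14(a/a_c)^2+o(1)},\qquad\max_{i,j}\|(U_k^i-U_k^j)V_k^\T\|=k^{-\frac12\left(1-(a/a_c)^2\right)+o(1)} .
\]
\item Let $a>a_c$. There is no initial point and no $k_0$ for which $U_k^iV_k^\T\to Y_r$ for every node $i$.
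\end{enumerate}
\end{thm}

\begin{proof}
Let $a<a_c$. By Propositions~\ref{prop:sub} and~\ref{prop:entry}, the trajectory is regular and eventually stays in a ball whose only quasi-stationary point is $Z^\star$. Proposition~\ref{prop:limits} then gives $g_\infty=h(Z^\star)=f^\star$. By~\eqref{eq:sharp}, $Z_k\to Z^\star$ and $B_k\to0$. The rates follow from case (I) of Theorem~\ref{thm:growth}, since $\gamma a^2=\frac14(a/a_c)^2$.

For the second claim, take any $a$ and any trajectory with $Z_k\to Z^\star$. We will show that it is regular and that $B_k\to0$. Theorem~\ref{thm:growth} then gives $\gamma\le\lambda^2$, which is $a\le a_c$.

Since $R(Z^\star)^\T Z^\star=0$, both $\ip{R_k}{Z_k}$ and $\ip{R_k}{(I-L)Z_k}$ tend to zero. For large $k$, the matrices $U_k$ and $Z_k$ have the same column space, so $\nF{R_k^\T U_k}=o(\nF{U_k})$. Put $v_k=\nF{V_k}^2$. Taking squared norms in~\eqref{eq:alg} gives
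\[
v_{k+1}\le v_k+o(k^{-1/2})+o(1/k)\,u_k,\qquad u_{k+1}\le u_k+o(k^{-1/2})+(C/k)\,v_k .
\]
Hence $w_k=v_k+u_k/(4C)$ eventually satisfies $w_{k+1}\le(1+\frac1{4k})w_k+o(k^{-1/2})$. This yields
\[
w_k\le k^{1/4}\Big(O(1)+\sum_{i<k}o(i^{-3/4})\Big)=o(\sqrt k).
\]
Therefore $B_k\to0$ and $\mu_ku_k\to0$.

The matrix $I-L$ is a strict contraction on the range of $L$, and $\mu_kR_kV_k=o(\sqrt{\mu_k})$. It follows from~\eqref{eq:alg} that $LU_k=o(\sqrt{\mu_k})$, and so $g_k\to f^\star$. Proposition~\ref{prop:descent} now gives $\sum_{K\le k<2K}e_k=O(1)$. Summing over dyadic blocks, $\sum\nF{\Delta U_k}^2\le\sum\mu_ke_k<\infty$. By Lemma~\ref{lem:balance}, $D_k$ is bounded below and $U_k$ is bounded. Thus the trajectory is regular.
\end{proof}

\subsection{The Limit on Both Sides of the Threshold}

Our second main result identifies the output of the algorithm with the solution of~\eqref{eq:nuclear}.

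\begin{thm}\label{thm:limit}
Let $Y_0$ and each of its column blocks have rank $r$, and let $\eta_0,\varepsilon_0$ be as in Proposition~\ref{prop:geom}. Suppose $\nF{Y-Y_0}\le\eta_0$ and
\begin{equation}\label{eq:arange}
a\le\max\left\{\sqrt{1+\varepsilon_0}\;a_c,\ \frac{\sqrt\omega}{4\nF{Y-Y_r}}\right\}.
\end{equation}
Then~\eqref{eq:nuclear} has a unique global minimizer $Z_a$. For almost every initial point there is $\bar k$ such that $Z_k\to Z_a$ for all $k_0\ge\bar k$. On these trajectories $U_k^i-U_k^j\to0$ for all $i,j$. Moreover:
\begin{itemize}
\item If $a\le a_c$, then $Z_a=\one\otimes Y_r$.
\item If $a>a_c$, then $LZ_a\ne0$, and the limit of $[\,U^1V_1^\T\ \cdots\ U^JV_J^\T\,]$ has rank greater than $r$.
\end{itemize}
\end{thm}

\begin{proof}
Condition~\eqref{eq:arange} is equivalent to~\eqref{eq:range}. By Proposition~\ref{prop:entry} and part 1 of Proposition~\ref{prop:geom}, the trajectory is regular and satisfies (II). The limit points provided by Proposition~\ref{prop:limits} lie in $\mathcal Q$ and have the same $\Omega$, so they coincide by part 2. Thus $Z_k$ converges to some $Z_\infty\in\mathcal Q$ along a set of density one.

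Every large $k$ is within $o(k)$ of that set. By the first claim of Theorem~\ref{thm:growth}, the whole sequence converges to $Z_\infty$. The second claim gives $\|T(Z_\infty)\|\le\lambda$. Part 3 of Proposition~\ref{prop:geom} shows that $Z_\infty$ is the unique global minimizer $Z_a$. Also $\nF{L^{1/2}U_k}^2\le2\mu_kg_k\to0$.

If $a\le a_c$, part 3 applies to $Z^\star$, so $Z_a=Z^\star$. If $a>a_c$, then $\|T(Z^\star)\|>\lambda$, so $Z_a\ne Z^\star$ and $f(Z_a)\le h(Z_a)<f^\star$. The concatenated diagonal blocks of $Z_a$ therefore fit $Y$ strictly better than $Y_r$ does, and so they have rank greater than $r$. This would be impossible if $LZ_a=0$.
\end{proof}

\begin{remark}
Take $r=1$, two nodes with one column each, $W_{12}=w\in(0,1)$, and $Y=\left[\begin{smallmatrix}1&1\\ \epsilon&-\epsilon\end{smallmatrix}\right]$ with $\epsilon>0$ small. Then $a_c=\sqrt{2w}/(2\epsilon)$. By uniqueness and symmetry, the diagonal blocks of $Z_a$ are $(1,\pm z)^\T$, where $z$ minimizes $(z-\epsilon)^2+2\lambda\sqrt{2w}\,|z|$. Hence
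\[
z=\epsilon\max\{0,\,1-a_c/a\}.
\]
Above the threshold, each node permanently retains the fraction $1-a_c/a$ of its own noise. The second bound in~\eqref{eq:arange} equals $a_c\sqrt{(1-w)/(8w)}$ here, so with weak mixing the theorem reaches arbitrarily large multiples of $a_c$.
\end{remark}

\begin{remark}
If the initial point is drawn from any distribution with a density, the convergence statements hold with probability tending to one as $k_0\to\infty$. When $\gamma>0$, the private factor is unbounded even on the successful trajectories, so an analysis conditioned on bounded iterates could not capture them.
\end{remark}

\begin{remark}
We do not give a quantitative bound on $\bar k$. For data far from rank $r$, we do not settle the case $a=a_c$ or identify the behavior for $a>a_c$ beyond Theorem~\ref{thm:threshold}. The restriction~\eqref{eq:arange} keeps the unit step in~\eqref{eq:rescaled} stable, and we make no convergence claim for larger $a$.
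\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

We omit the index $k$. The bound on $g_k$ bounds $R$, $LA$, $B$, and hence $\nabla_Ag$. Also $\nF A^2\le u/\mu$. By~\eqref{eq:rescaled},
\begin{equation}\label{eq:steps}
\Delta A=-\nabla_Ag+O(\mu^{3/2}\sqrt u),\qquad\Delta B=-\mu^2\big(\nabla_Bg+O(\mu^{3/2}\sqrt u)\big).
\end{equation}
In particular $\Delta A$ is bounded. The function $g(\cdot,B)$ is quadratic, with Hessian at most $\|L\|+b<2$. Young's inequality gives
\[
g(A+\Delta A,B)-g(A,B)\le-c\nF{\nabla_Ag}^2+C\mu^3u .
\]
The function $g(A+\Delta A,\cdot)$ is quadratic, with Hessian $O(u/\mu)$. Its gradient at $B$ is $\nabla_Bg+O(\sqrt{u/\mu}\,\nF{\Delta A})$. When $\mu u$ is small, the step in $B$ therefore changes $g$ by at most
\[
\ip{\nabla_Bg}{\Delta B}+C\sqrt{u/\mu}\,\nF{\Delta A}\nF{\Delta B}+C(u/\mu)\nF{\Delta B}^2
\le-\tfrac12\mu^2\nF{\nabla_Bg}^2+C\mu u\nF{\Delta A}^2+C\mu^5u .
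\]
Adding the two estimates and taking $\mu u$ small enough proves the claim. \qed

\section{Proof of Proposition~\ref{prop:entry}}\label{app:entry}

Let $\bar U$ denote the average of the copies $U^j$. Starting from the initial $(\bar U,V)$, consider the flow
\[
\dot{\bar U}=-\tfrac1J(\bar UV^\T-Y)V,\qquad\dot V=-(\bar UV^\T-Y)^\T\bar U .
\]
In the variables $(\sqrt J\bar U,V)$ this is the gradient flow of the centralized objective. The product $\bar UV^\T$ stays bounded and $V^\T V-J\bar U^\T\bar U$ is conserved, so both factors stay bounded, as in Lemma~\ref{lem:balance}. We use three known facts.
\begin{itemize}
\item A bounded gradient trajectory of a polynomial converges to a critical point~\cite{loj}.
\item Every critical point of the centralized objective is a global minimizer or has a negative Hessian eigenvalue~\cite[Theorem~8]{zhu}.
\item For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{lee}.
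\end{itemize}
Applying the last fact to the time-one map shows that $\bar U(t)V(t)^\T\to Y_r$ for almost every initial point. Fix such a point. Choose $t>0$ so that $Z(t)=\one\otimes\bar U(t)V(t)^\T$ satisfies $f(Z(t))<f^\star+\zeta/2$ and $\nF{Z(t)-Z^\star}<\rho$.

Let $k_1$ be the first index with $\sum_{k_0\le k<k_1}\mu_k\ge t$. As $k_0\to\infty$, we have $k_1-k_0\sim t/\mu_{k_0}$ and $\mu_{k_1}/\mu_{k_0}\to1$. While the iterates stay in a fixed bounded set, $\nF{LU_k}\le C\beta^{k-k_0}+C\mu_{k_0}$ for some $\beta<1$. The pair $(\bar U_k,V_k)$ is then an Euler scheme for the flow, with additional errors $O(\mu_k\nF{LU_k})$ whose sum up to $k_1$ is $O(\mu_{k_0})$. By Gr\"onwall's inequality, for large $k_0$ it stays within $O(\mu_{k_0})$ of the flow up to time $k_1$. Consequently $D_{k_1}$ stays bounded, $Z_{k_1}\to Z(t)$, and $g_{k_1}\to f(Z(t))$ as $k_0\to\infty$.

We now prove by induction on $k\ge k_1$ that
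\[
g_k\le f^\star+\zeta,\qquad\nF{Z_k-Z^\star}\le2\rho,\qquad D_k\succeq D_{k_1}-I .
\]
Suppose these hold up to $k$. Then~\eqref{eq:trap} holds at those indices, and Lemma~\ref{lem:balance} bounds $U$ there independently of $k_0$. For large $k_0$, Proposition~\ref{prop:descent} gives
\[
g_{k+1}+c\sum_{i=k_1}^ke_i\le g_{k_1}+Ck_0^{-1/2}\le f^\star+\zeta .
\]
Hence $\sum_{i=k_1}^k\nF{\Delta U_i}^2\le C\mu_{k_0}\le1$, and~\eqref{eq:D} gives the bound on $D_{k+1}$. Finally,
\[
Z_{k+1}-Z^\star=(I-L)(Z_k-Z^\star)-R_kB_kB_k^\T+O(\mu_k),
\]
which has norm at most $2\rho$ by~\eqref{eq:trap}. This completes the induction. Since $\sigma_r(Z_k)\ge\sigma_r(Z^\star)-\rho>0$, the trajectory is regular. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\paragraph{A gradient inequality.}
The iterates $A_k$ may be unbounded, so we need a variant of the {\L}ojasiewicz inequality. We claim there are $\theta\in[\frac12,1)$ and $c,t_0>0$ such that, whenever $\|B\|^2\le\omega$ and $t=g(A,B)-g_\infty\in(0,t_0)$,
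\begin{equation}\label{eq:KL}
(1+\nF A)\nF{\nabla_Ag}\ge t^{3/2}\qquad\text{or}\qquad\nF{\nabla_Bg}\ge ct^\theta .
\end{equation}
Let $\mathcal S_t$ be the set of such pairs at level $t$ for which the first inequality fails. This family is semialgebraic, so for small $t$ it is either always empty or always nonempty. In the second case, semialgebraic choice~\cite{vdd} gives a semialgebraic curve $(A(t),B(t))\in\mathcal S_t$ on which $\nF{\nabla_Bg}\le t+\inf_{\mathcal S_t}\nF{\nabla_Bg}$.

The coordinates of this curve have Puiseux expansions at $0$, and $B(t)$ is bounded. Thus $\nF{A'}\le C(1+\nF A)/t$ and $\nF{B'}\le Ct^{-\theta}$ for some $\theta\in[\frac12,1)$. Differentiating $g(A(t),B(t))=g_\infty+t$ gives $1\le Ct^{1/2}+Ct^{-\theta}\nF{\nabla_Bg}$. This proves~\eqref{eq:KL}.

\paragraph{Convergence of $B_k$.}
Let $\bar e_i=\sum_{2^i\le k<2^{i+1}}e_k$ and $t_i=g_{2^i}-g_\infty+2^{-i/6}$. For large $i$, Proposition~\ref{prop:descent} gives
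\[
d_i^2:=t_i-t_{i+1}\ge c(\bar e_i+2^{-i/6}),
\]
so $t_i$ decreases to zero. Choose $k$ in the $i$th block with $e_k\le2^{-i}\bar e_i$. Since $\nF{A_k}\le C2^{i/4}$, at this index we have $(1+\nF{A_k})\nF{\nabla_Ag}\le C2^{-i/4}$ and $\nF{\nabla_Bg}^2\le C\bar e_i$. By~\eqref{eq:KL},
\[
g_k-g_\infty\le C\big(2^{-i/6}+\bar e_i^{1/(2\theta)}\big).
\]
Also $g_{2^{i+1}}\le g_k+C2^{-i/2}$. It follows that $t_{i+1}^\theta\le Cd_i$. By concavity of $t^{1-\theta}$,
\[
d_{i+1}^2\le Cd_i\big(t_{i+1}^{1-\theta}-t_{i+2}^{1-\theta}\big),\qquad\text{so}\qquad d_{i+1}\le\tfrac12d_i+C\big(t_{i+1}^{1-\theta}-t_{i+2}^{1-\theta}\big).
\]
Therefore $\sum d_i<\infty$. By~\eqref{eq:steps} and the Cauchy--Schwarz inequality, the sum of $\nF{\Delta B_k}$ over the $i$th block is at most $C\sqrt{\bar e_i}+C2^{-3i/4}$. This is summable, so $B_k$ converges.

\paragraph{Limit points.}
Since $\sum e_k<\infty$, we have $ke_k\to0$ along a set of density one. Along this set, $\nabla_Ag=o(\mu_k)$ and $\nabla_Bg=o(1)$. Define
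\begin{equation}\label{eq:S}
S_k=L^{1/2}A_kB_k^\dagger=\mu_k^{-1}L^{1/2}U_kV_k^\dagger .
\end{equation}
Then
\[
(\nabla_Ag)B_k^\dagger=R_k\Pi(Z_k)+L^{1/2}S_k,\quad(\nabla_Bg)B_k^\T=R_k^\T Z_k+\lambda^2B_kB_k^\T,\quad L^{1/2}Z_k=S_kB_kB_k^\T .
\]
Let $Z_k\to Z$ along a subsequence of this set, and put $\Omega=B_\infty B_\infty^\T$. Note that $\Pi\Omega=\Omega$, where $\Pi=\Pi(Z)$. Since $\|B_k^\dagger\|=O(\mu_k^{-1/2})$, the first identity gives $S_k\to T$ and $M\Pi=0$. The other two give $R^\T Z=-\lambda^2\Omega$ and $L^{1/2}Z=T\Omega$.

Hence $M^\T Z=(T^\T T-\lambda^2I)\Omega$. Multiplication by $\Pi$ on the left fixes the right side and annihilates the left side, so both vanish. It follows that $Z^\T LZ=\lambda^2\Omega^2$, which means $\Omega=\Omega(Z)$. Finally $L^{1/2}A_k=S_kB_k$, so $g_\infty=f(Z)+\lambda^2\tr\Omega=h(Z)$. \qed

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

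We take $k$ large and omit it where possible. Define the velocity
\[
s=(s_U,s_V)=\mu^{-1}(\Delta U,\Delta V)=(-RV-LU/\mu,\ -R^\T U),
\]
and the matrices
\[
\Phi=s_UV^\T,\qquad\Psi=s_VV^\dagger,\qquad\Xi=s_UV^\T+Us_V^\T=\Phi+Z\Psi^\T .
\]
With $\Pi=VV^\dagger$, we have $\Phi=\Phi\Pi$, $\Psi=\Psi\Pi$, and $s_Us_V^\T=\Phi\Psi^\T$. Let $\cJ$ be the linear map $s\mapsto\cD\Xi$, and let $\cA s=(Ls_U,0)+\mu\cJ^*\cJ s$. The operator $\cA$ is positive semidefinite, with $\|\cA\|\le\|L\|+\|B\|^2+o(1)$. Put
\[
q=\ip s{\cA s}=\nF{L^{1/2}s_U}^2+\mu\nF{\cD\Xi}^2,\qquad\delta=\mu^2\nF s^2+\mu^3 .
\]
Regularity gives $L^{1/2}U=O(\sqrt\mu)$ and $s_V=O(1)$. Since $s_U=-\nabla_Ag/\sqrt\mu$ and $s_V=-\sqrt\mu(\nabla_Bg-\lambda^2B)$,
\begin{equation}\label{eq:se}
\nF{s_k}^2\le C(e_k/\mu_k+\mu_k).
\end{equation}
In particular $\mu\nF s^2$ is bounded.

\paragraph{Step 1: the velocity of the product controls those of the factors.}
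We claim that
\begin{equation}\label{eq:control}
\mu\big(\nF\Phi^2+\sigma_r(Z)^2\nF\Psi^2\big)\le C_Wq+C\delta .
\end{equation}
Since $\mu\|V\|^2\le2$, we have $\mu\nF{L^{1/2}\Xi}^2\le4\nF{L^{1/2}s_U}^2+C\delta$. By~\eqref{eq:norm}, $\mu\nF\Xi^2\le C_Wq+C\delta$.

Let $Q=(V^\dagger)^\T V^\dagger$, and let $S$ be as in~\eqref{eq:S}. Multiplying~\eqref{eq:noether} by $(V^\dagger)^\T$ on the left and $V^\dagger/\mu$ on the right gives
\begin{equation}\label{eq:gauge}
\Pi\Psi=\mu S^\T S+\Lambda,\qquad\Lambda=Q\Phi^\T ZQ .
\end{equation}
Consequently
\[
\Xi(I-\Pi)=Z\Psi^\T(I-\Pi),\qquad\Xi\Pi-\mu ZS^\T S=\Phi+Z\Lambda^\T .
\]
The first identity gives $\sigma_r(Z)\nF{(I-\Pi)\Psi}\le\nF\Xi$. The two terms on the right of the second cannot cancel, because
\[
\ip\Phi{Z\Lambda^\T}=\nF{Q^{1/2}Z^\T\Phi Q^{1/2}}^2\ge0 .
\]
Thus $\nF\Phi^2+\sigma_r(Z)^2\nF\Lambda^2\le2\nF\Xi^2+C\mu^2\|S\|^4$, however ill-conditioned $V$ may be. Finally,
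\begin{equation}\label{eq:ST}
S=T(Z)-L^{\dagger/2}s_UV^\dagger,
\end{equation}
so $\mu^3\|S\|^4\le C\mu^3(1+\nF s^4)\le C\delta$. This proves~\eqref{eq:control}.

\paragraph{Step 2: a descent inequality for the velocity.}
We have $\Delta Z=\mu\Xi+\mu^2s_Us_V^\T$. Subtracting consecutive velocities gives the exact recursion $s_{k+1}=(I-\cA)s-y$, where
\[
y=\mu(R_{k+1}s_V,\ R_{k+1}^\T s_U)+\mu^2\cJ^*(s_Us_V^\T)+(\mu_{k+1}^{-1}-\mu_k^{-1})(LU_{k+1},0).
\]
Here $\|\cJ\|=O(\mu^{-1/2})$ and $\mu_{k+1}^{-1}-\mu_k^{-1}=O(\mu)$. It follows that $\nF y^2=O(\delta)$ and
\[
\ip sy=2\mu\ip{R_{k+1}}{\Phi\Psi^\T}+O(\sqrt{q\delta}).
\]
Since also $\nF{\cA s}^2\le2q$, we obtain
\begin{equation}\label{eq:second}
\nF{s_{k+1}}^2\le\nF s^2-2q+\nF{\cA s}^2+4\mu|\ip{R_{k+1}}{\Phi\Psi^\T}|+O(\sqrt{q\delta}+\delta).
\end{equation}

In case (II), $\nF{\cA s}^2\le(2-\omega/2+o(1))q$. By~\eqref{eq:control}, the term containing $R_{k+1}$ is at most $\omega q/4+C\delta$ if $c_W$ is small enough.

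In case (I), $\sqrt\mu\,\|\cJ\|\to0$, so $\nF{\cA s}^2\le(2-\omega)\nF{L^{1/2}s_U}^2+o(q)$. Put $w^2=(q+\delta)/\mu$ and $\Pi^\star=\Pi(Z^\star)$. By~\eqref{eq:control}, $\Phi$ and $\Psi$ are $O(w)$. Since $B\to0$, we also have $L^{1/2}\Phi=o(w)$. Hence
\[
\Phi=\one\otimes\Phi_0+o(w),\qquad\Psi=\Psi_0+o(w),\qquad\Xi=\one\otimes(\Phi_0+Y_r\Psi_0^\T)+o(w),
\]
for matrices with $\Phi_0=\Phi_0\Pi^\star$ and $\Psi_0=\Psi_0\Pi^\star$. Let $P^\star$ project onto the column space of $Y_r$, and write $\sigma_i=\sigma_i(Y)$. Then
\[
2|\ip{Y-Y_r}{\Phi_0\Psi_0^\T}|\le2\sigma_{r+1}\nF{(I-P^\star)\Phi_0}\nF{(I-\Pi^\star)\Psi_0}\le\frac{\sigma_{r+1}}{\sigma_r}\nF{\Phi_0+Y_r\Psi_0^\T}^2 .
\]
The last step holds because $(I-P^\star)\Phi_0$ and $Y_r\Psi_0^\T(I-\Pi^\star)$ are orthogonal components of $\Phi_0+Y_r\Psi_0^\T$. The term containing $R_{k+1}$ in~\eqref{eq:second} is therefore at most $2(\sigma_{r+1}/\sigma_r)\mu\nF{\cD\Xi}^2+o(q+\delta)$.

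In both cases we conclude that
\begin{equation}\label{eq:vel}
\nF{s_{k+1}}^2\le\nF{s_k}^2-cq_k+C\delta_k .
\end{equation}
By~\eqref{eq:se} and $\sum e_k<\infty$, we have $\sum_{K/2\le k<2K}\delta_k=O(\mu_K)$, and some $k'\in[K/2,K]$ has $\nF{s_{k'}}^2=O(\mu_K)$. Summing~\eqref{eq:vel} from $k'$ and using~\eqref{eq:control} gives
\begin{equation}\label{eq:block}
\nF{s_K}^2=O(\mu_K),\qquad\sum_{K\le k<2K}\big(\nF{\Phi_k}^2+\nF{\Psi_k}^2\big)=O(1).
\end{equation}
For $K\le k\le2K$, the Cauchy--Schwarz inequality now gives $\nF{Z_k-Z_K}\le C\sqrt{(k-K)/K}+C/K$. This proves the first claim of the theorem.

\paragraph{Step 3: a linear recursion for the private factor.}
Suppose $Z_k\to Z_\infty$, and write $T=T(Z_\infty)$. We may assume $\gamma_\infty>0$. By~\eqref{eq:ST} and~\eqref{eq:block}, $S_k\to T$. Let the columns of $O$ be an orthonormal basis of the row space of $Z_\infty$, and put
\[
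G_k=O^\T V_k,\qquad\Gamma=O^\T T^\T TO .
\]
Then $V_k=(O+o(1))G_k$ and $\|\Gamma\|=\gamma_\infty$. We have $V_{k+1}=V_k+\mu_k\Psi_kV_k$, and $\Lambda V=Q\Phi^\T U=O(\nF\Phi)$. Using~\eqref{eq:gauge} and $O^\T(I-\Pi)\to0$, we find
\[
G_{k+1}=\Big(I+\mu_k^2\Gamma+o\big(\mu_k^2+\mu_k\nF{\Psi_k}\big)\Big)G_k+O(\mu_k\nF{\Phi_k}).
\]
By~\eqref{eq:block}, over a block $[K,2K)$ the multiplicative errors sum to $o(1)$ and the additive errors sum to $O(1)$. Therefore, uniformly for $K\le k\le2K$,
\begin{equation}\label{eq:cocycle}
G_k=\big((k/K)^{a^2\Gamma}+o(1)\big)G_K+O(1).
\end{equation}
Iterating gives the upper bound $\|V_k\|\le k^{\gamma_\infty a^2+o(1)}$.

\paragraph{Step 4: the fastest mode is always present.}
For a large constant $C$, the matrices $\widehat D_k=D_k+\sum_{i<k}\Delta U_i^\T\Delta U_i+CI$ satisfy $\widehat D_k\succeq I$. By~\eqref{eq:D}, $\Delta\widehat D_k\succeq2U_k^\T LU_k$. Convexity of the trace of the inverse gives
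\[
\tr\widehat D_k^{-1}-\tr\widehat D_{k+1}^{-1}\ge2\nF{L^{1/2}U_k\widehat D_{k+1}^{-1}}^2 .
\]
Both $\widehat D_{k+1}-V_k^\T V_k$ and $(V_k^\T V_k)^{-1}$ are bounded, so $\widehat D_{k+1}(V_k^\T V_k)^{-1}$ is bounded. Summing over large $k$ yields
\[
\sum_k\mu_k^2\nF{V_k^\dagger S_k^\T}^2=\sum_k\nF{L^{1/2}U_k(V_k^\T V_k)^{-1}}^2<\infty .
\]
As $\sum\mu_k^2=\infty$, we have $V_k^\dagger T^\T\to0$ along a subsequence. Let $\xi$ be a unit top eigenvector of $\Gamma$. The vector $O\xi$ lies in the range of $T^\T$, so $G_k^{-1}\xi\to0$ along that subsequence.

Let $P$ project onto the top eigenspace of $\Gamma$, and put $\kappa=2^{a^2\gamma_\infty}>1$. Let $\kappa'\in[1,\kappa)$ bound the other eigenvalues of $2^{a^2\Gamma}$, and fix $0<\varepsilon<(\kappa-\kappa')/6$. Take $K$ far along the subsequence, and set
\[
x=G_K^{-1}\xi,\qquad z_i=G_{2^iK}\,x .
\]
Then $z_0=\xi$. Since $x$ is small, \eqref{eq:cocycle} gives $\|z_{i+1}-2^{a^2\Gamma}z_i\|\le\varepsilon\|z_i\|+\varepsilon$ for all $i$. If $\|Pz_i\|\ge\max\{1,\|(I-P)z_i\|\}$, it follows that
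\[
\|Pz_{i+1}\|\ge(\kappa-3\varepsilon)\|Pz_i\|,\qquad\|(I-P)z_{i+1}\|\le(\kappa'+3\varepsilon)\|Pz_i\| .
\]
The condition thus persists for all $i$, and $\|Pz_i\|\to\infty$. A second use of~\eqref{eq:cocycle} shows that $\|Pz_{i+1}\|/\|Pz_i\|\to\kappa$. It also covers the intermediate indices, giving $\|PG_kx\|=k^{\gamma_\infty a^2+o(1)}$ and $\|G_kx\|\le C\|PG_kx\|$ for large $k$.

This proves the growth rate of $V_k$. Since $B_k$ is bounded, $\|V_k\|=O(k^{1/4})$, and so $\gamma_\infty\le1/(4a^2)=\lambda^2$. Finally, $L^{1/2}Z_k=\mu_kS_kV_kV_k^\T$, which gives
\[
c\mu_k\|S_kV_kx\|^2\le\|L^{1/2}Z_k\|\le C\mu_k\|V_k\|^2 .
\]
As $\|S_kV_kx\|\ge(\sqrt{\gamma_\infty}-o(1))\|PG_kx\|$, both sides equal $k^{2\gamma_\infty a^2-1/2+o(1)}$. \qed

\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

Choose $t>1$ with $t\sigma_{r+1}(Y)\le\sigma_r(Y)$. Then $Y_r$ is a best rank-$r$ approximation of $Y_r+t(Y-Y_r)$. Expanding this fact shows that every $X$ of rank at most $r$ satisfies $2t\ip{X-Y_r}{Y-Y_r}\le\nF{X-Y_r}^2$, and hence
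\[
f(\one\otimes X)-f^\star\ge\tfrac12(1-1/t)\nF{X-Y_r}^2 .
\]
Fix $\sqrt\gamma<\lambda_1<\lambda_2<\lambda$. Let $Z=AB^\T$ be within $2\rho$ of $Z^\star$, and let $X$ be the average of its row blocks. For small $\rho$, convexity of $f$ and continuity of $\Pi$ give
\[
f(Z)-f(\one\otimes X)\ge\ip{L^{\dagger/2}R(\one\otimes X)\Pi(Z)}{L^{1/2}Z}\ge-\lambda_1\|L^{1/2}Z\|_* .
\]
We also have $g(A,B)\ge f(Z)+\lambda_2\|L^{1/2}Z\|_*+\frac12(\lambda^2-\lambda_2^2)\nF B^2$. These three inequalities imply~\eqref{eq:sharp}, which in turn shows that $(\rho,\zeta)$ is a trap for small $\zeta$.

Take $\rho$ small enough that also $\|T(Z)\|<\lambda$ and $\|\Pi(Z)-\Pi(Z^\star)\|<1$ in the ball. For a quasi-stationary $Z$ in the ball, \eqref{eq:quasi} forces $\Omega=0$, so $Z=\one\otimes X$. The conditions on $M$ then give $X=Y\Pi$ and $(I-\Pi)Y^\T Y\Pi=0$. Thus $\Pi$ commutes with $Y^\T Y$, and hence with its spectral projector $\Pi(Z^\star)$. Commuting orthogonal projectors at distance less than one are equal, so $Z=Z^\star$. \qed

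\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}

In this appendix all constants depend only on $Y_0$, the partition, and $W$. We take $\eta_0$ and $\varepsilon_0\le\omega/8$ small, and set $\zeta=\min\{\eta_0^2,\varepsilon_0\lambda^2\}$. Note that $\nF{Y-Y_r}\le\eta_0$. We use a standard property of the manifold of rank-$r$ matrices: near a fixed point, the component of $Z-Z'$ normal to the manifold at $Z'$ has norm $O(\nF{Z-Z'}^2)$.

\paragraph{Localizing the sublevel set.}
Suppose $g(A,B)\le f^\star+\zeta$, and let $Z=AB^\T$. Under the second condition in~\eqref{eq:range}, we have at once $\nF B^2\le2(f^\star+\zeta)/\lambda^2\le\omega/2$.

Suppose instead that the first condition holds. Let $X_j^\star$ be the $j$th block of $Y_r$, and let $X_j^\star+E_j$ be a best rank-$r$ approximation of $Y_j$, so that $\nF{E_j}\le2\eta_0$. The residual $X_j^\star-Y_j$ is orthogonal to the column space of $X_j^\star$, and $\sigma_r(V_j^\star)\ge c$. Its tangential component at $X_j^\star$ therefore has norm at most $C\nF{H_j}$. Hence
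\[
\tfrac12\nF{X_j^\star+E_j-Y_j}^2-\tfrac12\nF{X_j^\star-Y_j}^2\ge-C\nF{H_j}\nF{E_j}+(\tfrac12-C\eta_0)\nF{E_j}^2\ge-C\nF{H_j}^2 .
\]
Since $\nF H^2\le2r\gamma$, summing gives $f(Z)\ge f^\star-C\gamma$. Thus $\nF B^2\le2(C\gamma+\zeta)/\lambda^2\le C$.

In both cases $\nF{R(Z)}$ and $\nF{L^{1/2}A}$ are at most $2\eta_0$. By~\eqref{eq:norm}, the second inequality in~\eqref{eq:trap} holds on the entire sublevel set with $\rho=C\eta_0$. The bounds on $\sigma_r(Z)$ and $\|R(Z)\|$ in part 1 follow for small $\eta_0$.

\paragraph{A comparison identity.}
Let $Z'\in\mathcal Q$, and use primes for quantities evaluated at $Z'$. With $(A,B)$ in the sublevel set, put $E=Z-Z'$ and $N=L^{1/2}A-T'B$. Expanding the squares and using $\ip{T'}{L^{1/2}Z'}=\lambda\|L^{1/2}Z'\|_*$ gives
\begin{equation}\label{eq:compare}
g(A,B)-h(Z')=\ip{M'}E+\tfrac12\nF{\cD E}^2+\tfrac12\nF N^2+\tfrac12\ip{\lambda^2I-T'^\T T'}{BB^\T}.
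\end{equation}
By~\eqref{eq:quasi}, $M'=R'(I-\Pi')$ is normal to the manifold at $Z'$. Therefore
\begin{equation}\label{eq:normal}
|\ip{M'}E|\le C\eta_0\nF E^2 .
\end{equation}
This bound holds for any rank-$r$ matrix $Z$ within $\rho$ of $Z^\star$.

Let $X'$ be the average of the row blocks of $Z'$, and let $P'$ project each row block onto the column space of $X'$. We claim that
\begin{equation}\label{eq:inj}
\nF E\le C\big(\nF{\cD E}+\nF{P'L^{1/2}E}\big).
\end{equation}
Up to a relative error $O(\eta_0)$, the matrix $E$ is tangent at $\one\otimes Y_0$, and $P'$ is the corresponding projector for $Y_0$. It suffices to check that the right side is a norm on that tangent space.

Write $Y_0=U_0V_0^\T$. A tangent vector $E$ has row blocks $F_jV_0^\T+U_0G^\T$. Each block of $V_0$ has full column rank, so $\cD E=0$ forces the columns of every $F_j$ into the column space of $U_0$. Then $P'L^{1/2}E=0$ gives $LE=0$, and $E=0$ by~\eqref{eq:norm}. This proves~\eqref{eq:inj}.

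Next, $R'^\T Z'=-T'^\T L^{1/2}Z'$, and $\|R'\|+\|T'\|\le C\eta_0$. Since $P'$ commutes with $L$,
\[
\|P'T'\|\le C\|R'^\T(\one\otimes X')\|\le C\eta_0\|L^{1/2}Z'\|=C\eta_0\lambda\|\Omega'\| .
\]
Combining this with~\eqref{eq:inj} and the identity $L^{1/2}E=NB^\T+T'(BB^\T-\Omega')$ gives
\begin{equation}\label{eq:Ebound}
\nF E\le C\big(\nF{\cD E}+\nF N+\eta_0\lambda\|\Omega'\|\,\nF{BB^\T-\Omega'}\big).
\end{equation}

\paragraph{Part 1.}
It remains to show that $\|B\|^2\le\omega/2$ when $\gamma\le(1+\varepsilon_0)\lambda^2$. Take $Z'=Z^\star$, so that $\Omega'=0$. By~\eqref{eq:Ebound}, both $E$ and $T'BB^\T=L^{1/2}E-NB^\T$ have norm at most $C(\nF{\cD E}+\nF N)$. Write the spectral decomposition $BB^\T=\sum_{i\le r}p_iv_iv_i^\T$ with $p_1=\|B\|^2$, and put $t_i=\|T'v_i\|^2$. Then~\eqref{eq:compare} and~\eqref{eq:normal} give
\[
\varepsilon_0\lambda^2\ge\zeta\ge\sum_{i\le r}\Big(ct_ip_i^2+\tfrac12(\lambda^2-t_i)p_i\Big).
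\]
Each summand is affine in $t_i\in[0,(1+\varepsilon_0)\lambda^2]$, so it is at least $\lambda^2\min\{p_i/2,\ cp_i^2-\varepsilon_0p_i/2\}$. Since every $p_i\le C$, we obtain $\min\{p_1/2,cp_1^2\}\le C\varepsilon_0$. For small $\varepsilon_0$ this gives $p_1\le\omega/2$.

\paragraph{Part 2.}
Let $Z',Z''\in\mathcal Q$ have the same $\Omega$, and put $E=Z''-Z'$. Then $L^{1/2}E=(T''-T')\Omega$. Since $\|\Omega\|\le1$,
\[
\ip{M''-M'}E=\nF{\cD E}^2+\ip{T''-T'}{(T''-T')\Omega}\ge\nF{\cD E}^2+\nF{L^{1/2}E}^2\ge c\nF E^2 .
\]
By~\eqref{eq:normal}, the left side is at most $C\eta_0\nF E^2$. Hence $E=0$ for small $\eta_0$.

\paragraph{Part 3.}
Let $Z'\in\mathcal Q$ satisfy $\|T'\|\le\lambda$. By~\eqref{eq:norm}, $h$ is coercive, so~\eqref{eq:nuclear} has a global minimizer. Let $Z$ be any such minimizer. As $h(Z)\le f^\star$, the factorizations in~\eqref{eq:attain} lie in the sublevel set for small $t$.

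The Araki--Yamagami inequality~\cite{araki} states that $\nF{(F^\T F)^{1/2}-(G^\T G)^{1/2}}\le\sqrt2\nF{F-G}$. It gives $\lambda\nF{\Omega(Z)-\Omega'}\le2\nF E$. For small $\eta_0$ we can therefore absorb the last term of~\eqref{eq:Ebound}, obtaining $\nF E\le C(\nF{\cD E}+\nF N)+o(1)$ as $t\downarrow0$. The last term of~\eqref{eq:compare} is nonnegative. Letting $t\downarrow0$ there and using~\eqref{eq:normal}, we conclude that
\[
0\ge h(Z)-h(Z')\ge(c-C\eta_0)\nF{Z-Z'}^2 .
\]
Thus $Z=Z'$. \qed

\end{document}
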